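# Covariance Penalties and Cross-Validation: A Proof by Two Tangent Lines

Claude

*Autonomous unpublished manuscript*

Efron (2004) showed that the cross-validation estimate of optimism, averaged over a conditional bootstrap centered at the leave-one-out prediction, equals the covariance penalty minus a nonnegative remainder. This article obtains the identity in one line, with no preliminary lemma, by averaging two tangent lines separately. The proof covers every prediction rule and every error measure in the *q* class, provided that the terms of the identity are defined. There are two supplements. If restoring the deleted case moves the prediction toward its response by at most a fraction $\epsilon$ of the distance, then the remainder is at most $\epsilon$ times the penalty. Also, among finite nonnegative error measures on an interval that vanish for perfect predictions, only the *q* class satisfies the identity for all rules and resampling distributions.

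KEY WORDS: Bregman divergence; Optimism; Parametric bootstrap; *q* class; Rao–Blackwellization.

## 1. INTRODUCTION

Suppose that we predict each of ten observations by their average, and measure error by squared difference. Hold nine of them fixed, with average $\tilde\mu$, and redraw the tenth as $y^*$, with mean $\tilde\mu$ and variance 1. The refitted prediction is $\hat\mu^*=\tilde\mu+(y^*-\tilde\mu)/10$. Cross-validation charges the tenth case

$$(y^*-\tilde\mu)^2-(y^*-\hat\mu^*)^2=.19\,(y^*-\tilde\mu)^2 \tag{1.1}$$

for having taken part in its own prediction. This charge is random, with mean .19. The covariance penalty $2\,\mathrm{cov}(\hat\mu^*,y^*)$ is the constant .20. The difference, .01, is the mean of $(\hat\mu^*-\tilde\mu)^2$.

The main result of Efron (2004), Theorem 1 of his Section 4, says that the same accounting holds for arbitrary rules and a wide class of error measures. It is the basis for regarding covariance penalties as Rao–Blackwellized cross-validation. Sections 2 and 3 give a complete proof. Sections 4 and 5, which the proof does not need, bound the remainder and establish a converse.

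The original argument is already short, so the possible saving is modest. It states an algebraic lemma, specializes the lemma to the bootstrap, and takes expectations. The shortest alternative known to me begins instead with the three-point identity of Chen and Teboulle (1993). The proof given here needs neither identity; Remark A makes the comparison.

The geometry is old. Errors measured from a tangent line go back to Bregman (1967) and Savage (1971), and were applied to optimism by Efron (1986). The device of averaging along a tangent is used in Efron's own proof of the optimism theorem (2004, sec. 3), and again by Oliveira, Lei, and Tibshirani (2022). I apply it directly to the cross-validation difference. Equation numbers in square brackets refer to Efron (2004).

## 2. ERROR MEASURES AND TANGENT LINES

Let $q$ be a finite concave function on an interval containing the responses and predictions. Write

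$$T_m(t)=q(m)+\dot q(m)(t-m) \tag{2.1}$$

for its tangent line at a prediction $m$. At a corner of $q$, fix any one supporting line and let $\dot q(m)$ be its slope. Predictions are taken to lie where the slope is finite, so that (2.1) makes sense. The *q class* error [3.1] is the height of the tangent above the curve,

$$Q(y,m)=T_m(y)-q(y)\ \ge 0. \tag{2.2}$$

Squared error, binomial deviance, and counting error all have this form. As in [3.11], put $\lambda(m)=-\dot q(m)/2$, so that $T_m$ has slope $-2\lambda(m)$.

Fix a case $i$ and the remaining data $\mathbf y_{(i)}$. The leave-one-out prediction $\tilde\mu_i$ is then a constant. Draw $y_i^*$ from any distribution satisfying

$$\tilde E_{(i)}\{y_i^*\}=\tilde\mu_i, \tag{2.3}$$

where $\tilde E_{(i)}$ is expectation with $\mathbf y_{(i)}$ fixed. Let $\hat\mu_i^*$ be the prediction for case $i$ computed from $(\mathbf y_{(i)},y_i^*)$ by any measurable rule, and let $\hat\lambda_i^*=\lambda(\hat\mu_i^*)$. The cross-validation estimate of optimism and the conditional covariance are

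$$\tilde O_i^*=Q(y_i^*,\tilde\mu_i)-Q(y_i^*,\hat\mu_i^*),\qquad 
\widehat{\mathrm{cov}}_{(i)}=\tilde E_{(i)}\{\hat\lambda_i^*\,(y_i^*-\tilde\mu_i)\}. \tag{2.4}$$

From here on I drop the index $i$ and write $E$ for $\tilde E_{(i)}$.

## 3. AVERAGING THE CROSS-VALIDATION ESTIMATE

**Theorem 1** (Efron 2004). *Under (2.3), and whenever the right side is defined,*

$$E\{\tilde O^*\}=2\,\widehat{\mathrm{cov}}-E\{Q(\tilde\mu,\hat\mu^*)\}. \tag{3.1}$$

*Proof.* Let $\tilde T$ and $\hat T$ be the tangents at $\tilde\mu$ and $\hat\mu^*$. The two errors in $\tilde O^*$ are both measured from $q(y^*)$, so $\tilde O^*=\tilde T(y^*)-\hat T(y^*)$.

The line $\tilde T$ is fixed, so $\tilde T(y^*)$ has mean $\tilde T(\tilde\mu)=q(\tilde\mu)$. The line $\hat T$ has slope $-2\hat\lambda^*$, so $\hat T(y^*)=\hat T(\tilde\mu)-2\hat\lambda^*(y^*-\tilde\mu)$. Hence

$$E\{\tilde O^*\}=q(\tilde\mu)-E\{\hat T(\tilde\mu)\}+2\,\widehat{\mathrm{cov}}=2\,\widehat{\mathrm{cov}}-E\{Q(\tilde\mu,\hat\mu^*)\},$$

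the last equality being definition (2.2). ∎

*Remark A.* The original proof rests on the lemma [4.4], which in the present notation reads

$$\tilde O=2(\hat\lambda-\tilde\lambda)(y-\mu)-Q(\tilde\mu,\hat\mu)-2(\hat\lambda-\tilde\lambda)(\tilde\mu-\mu). \tag{3.2}$$

Here $\tilde\lambda=\lambda(\tilde\mu)$, and $\mu$ is the true mean. The verification, which is left to the reader there, expands three values of $Q$ and regroups the resulting nine terms. Four substitutions then move (3.2) to the bootstrap setting and eliminate its last term. What remains, [4.7], is the three-point identity. Taking expectations finally removes $\tilde\lambda$.

Starting from the three-point identity saves the substitutions, but that identity must still be verified or cited. Averaging the tangents separately saves this step as well. Neither $\mu$ nor $\tilde\lambda$ appears in the proof of Theorem 1, and the only cancellation is that of $q(y^*)$. All three arguments rely on the linearity of $T_m(y)$ in $y$, and Section 5 shows that the theorem itself forces this linearity.

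*Remark B.* No extra moment condition has entered. The variable $\tilde T(y^*)$ is integrable by (2.3), and $\hat T(\tilde\mu)$ differs from $Q(\tilde\mu,\hat\mu^*)$ by a constant. The only other expectation taken is $\widehat{\mathrm{cov}}$. The calculation is therefore valid in the extended reals, provided that $\widehat{\mathrm{cov}}$ exists and (3.1) is not of the form $\infty-\infty$. In particular, $q(y^*)$ need not be integrable.

*Remark C.* The proof does not use the way in which $\hat\mu^*$ was produced; any random variable defined jointly with $y^*$ will do. For grouped cross-validation (Efron's remark G), we can thus redraw a whole deleted group, with each coordinate centered at its deleted-group prediction, and sum (3.1) over the group.

Similarly, let $\hat\mu^*(h)$ be the prediction when the training set contains $h$ copies of the redrawn case, and let $\widehat{\mathrm{cov}}(h)$ be the corresponding covariance (2.4). The conditional nonparametric bootstrap estimate [6.8], with fixed weights $B(h)$, is

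$$\hat O^*=\sum_{h=1}^n \frac{B(h)}{h}\,\big[Q(y^*,\tilde\mu)-Q(y^*,\hat\mu^*(h))\big].$$

If the expectations involved are finite, applying (3.1) term by term gives

$$E\{\hat O^*\}=\sum_{h=1}^n \frac{B(h)}{h}\,\big[2\,\widehat{\mathrm{cov}}(h)-E\{Q(\tilde\mu,\hat\mu^*(h))\}\big], \tag{3.3}$$

which is Theorem 2 of Efron (2004).

## 4. THE SIZE OF THE REMAINDER

Write $\hat\Omega=2\,\widehat{\mathrm{cov}}$ for the penalty. The Rao–Blackwell interpretation [4.8] treats the last term of (3.1) as small compared with $\hat\Omega$. Efron's remark H supports this by an order-of-magnitude argument for locally quadratic $q$. Under a condition on the rule, the two tangents give a finite-sample bound for every $q$.

**Proposition 1.** *Assume (2.3), and let $\hat\Omega$ be finite. Suppose that for some constant $\epsilon$, with probability one,*

$$\hat\mu^*-\tilde\mu=\theta^*(y^*-\tilde\mu),\qquad 0\le\theta^*\le\epsilon, \tag{4.1}$$

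*where $\theta^*$ may be random. Then*

$$(1-\epsilon)\,\hat\Omega\ \le\ E\{\tilde O^*\}\ \le\ \hat\Omega. \tag{4.2}$$

*Proof.* Let $G$ be the line $\tilde T-\hat T$. Its rise between $\tilde\mu$ and $y^*$ is

$$R=G(y^*)-G(\tilde\mu)=2\{\hat\lambda^*-\lambda(\tilde\mu)\}(y^*-\tilde\mu),$$

which has mean $\hat\Omega$. By (4.1), its rise between $\tilde\mu$ and $\hat\mu^*$ is $\theta^*R$. Since $G(\tilde\mu)=-Q(\tilde\mu,\hat\mu^*)$ and $G(\hat\mu^*)=Q(\hat\mu^*,\tilde\mu)\ge0$, we have

$$0\le Q(\tilde\mu,\hat\mu^*)\le\theta^*R.$$

If $\theta^*>0$ this shows that $R\ge0$. If $\theta^*=0$ the tangents coincide and $R=0$. In either case $Q(\tilde\mu,\hat\mu^*)\le\epsilon R$. Take expectations and use (3.1). ∎

*Remark D.* Condition (4.1) holds if $\hat\mu^*$ is a nondecreasing, $\epsilon$-Lipschitz function of $y^*$ that equals $\tilde\mu$ at $y^*=\tilde\mu$. The last property is Efron's self-stability [4.23]. For least squares, $\epsilon$ can be taken to be the leverage $M_{ii}$. The link between monotonicity and a nonnegative penalty was pointed out by Zhang (2004).

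*Remark E.* The lower bound is attained for each $0<\epsilon<1/2$. Use counting error, $q(m)=\min(m,1-m)$, with slope $-1$ at $m=1/2$. Let $y^*$ be Bernoulli with mean $\tilde\mu=(1-2\epsilon)/(2-2\epsilon)$, and take $\theta^*=\epsilon$. Then $\hat\mu^*=1/2$ if $y^*=1$, and $\hat\mu^*<1/2$ otherwise. It follows that $\tilde O^*=y^*$ and $\hat\lambda^*=y^*-1/2$. Thus $E\{\tilde O^*\}=\tilde\mu$, while $\hat\Omega=2\tilde\mu(1-\tilde\mu)=\tilde\mu/(1-\epsilon)$.

## 5. A CONVERSE

Theorem 1 was proved from the tangent representation (2.2) alone. That representation can in turn be recovered from the theorem.

**Proposition 2.** *Let $a$ be an interior point of an interval $I$. Let $Q:I\times I\to[0,\infty)$ satisfy $Q(m,m)=0$, and let $\lambda:I\to\mathbb R$ be arbitrary. Suppose that (3.1) holds with $\tilde\mu=a$ for every two-point distribution on $I$ with mean $a$, and for every $I$-valued function $\hat\mu^*$ of $y^*$. Then $Q$ has the form (2.2) for a concave $q$ with supporting slopes $-2\lambda(m)$.*

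*Proof.* Fix $y\ne a$ and $m$ in $I$. Give $y^*$ mean $a$ by putting probability $p>0$ at $y$ and the rest at a point on the other side of $a$. Let $\hat\mu^*=m$ if $y^*=y$, and $\hat\mu^*=a$ otherwise. Subtracting the constant $\lambda(a)$ from $\hat\lambda^*$ does not change $\widehat{\mathrm{cov}}$, so dividing (3.1) by $p$ yields

$$Q(y,a)-Q(y,m)=2\{\lambda(m)-\lambda(a)\}(y-a)-Q(a,m). \tag{5.1}$$

This also holds trivially at $y=a$. Define

$$q(y)=-Q(y,a)-2\lambda(a)(y-a),\qquad T_m(y)=Q(a,m)-2\lambda(m)(y-a).$$

Then (5.1) reads $Q(y,m)=T_m(y)-q(y)$. The line $T_m$ therefore lies above $q$ and touches it at $m$, and $q=\min_m T_m$ is concave. ∎

*Remark F.* Related characterizations begin from the requirement that the mean be an optimal prediction (Savage 1971; Banerjee, Guo, and Wang 2005), or from a bias–variance decomposition (Heskes 2025). Proposition 2 is an elementary counterpart for (3.1).

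## 6. SUMMARY

The cross-validation estimate of optimism is the gap between two tangent lines at the response.

- When the response is redrawn around the leave-one-out prediction, the fixed tangent averages to $q(\tilde\mu)$. The slope of the random tangent supplies the covariance penalty, and its height above $q(\tilde\mu)$ supplies the remainder. This is the whole proof of Theorem 1.
- The grouped and conditional nonparametric bootstrap versions follow by summation.
- Under (4.1), the remainder is at most $\epsilon$ times the penalty, even if $q$ has corners.
- These results all concern conditional resampling. They do not settle the corresponding question for the unconditional nonparametric bootstrap, raised in Efron's remark N.

## REFERENCES

Banerjee, A., Guo, X., and Wang, H. (2005), "On the Optimality of Conditional Expectation as a Bregman Predictor," *IEEE Transactions on Information Theory*, 51, 2664–2669.

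Bregman, L. M. (1967), "The Relaxation Method of Finding the Common Point of Convex Sets and Its Application to the Solution of Problems in Convex Programming," *USSR Computational Mathematics and Mathematical Physics*, 7, 200–217.

Chen, G., and Teboulle, M. (1993), "Convergence Analysis of a Proximal-Like Minimization Algorithm Using Bregman Functions," *SIAM Journal on Optimization*, 3, 538–543.

Efron, B. (1986), "How Biased Is the Apparent Error Rate of a Prediction Rule?" *Journal of the American Statistical Association*, 81, 461–470.

——— (2004), "The Estimation of Prediction Error: Covariance Penalties and Cross-Validation," *Journal of the American Statistical Association*, 99, 619–632.

Heskes, T. (2025), "Bias-Variance Decompositions: The Exclusive Privilege of Bregman Divergences," arXiv:2501.18581.

Oliveira, N. L., Lei, J., and Tibshirani, R. J. (2022), "Unbiased Test Error Estimation in the Poisson Means Problem via Coupled Bootstrap Techniques," arXiv:2212.01943.

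Savage, L. J. (1971), "Elicitation of Personal Probabilities and Expectations," *Journal of the American Statistical Association*, 66, 783–801.

Zhang, C. (2004), Comment on Efron (2004), *Journal of the American Statistical Association*, 99, 637–640.
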